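# How Good Can a Wrong Predictor Be? The Sharp Predictive Price of Update Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent filter can update its beliefs very differently from Bayes and still predict well. Wen et al. proved this for a Gaussian HMM with $K$ states and switch probability $q$, exhibiting a gap of order $L\sim\log(1/q)$ at one input, and left the converse open. We determine how far the phenomenon extends. Among all measurable updates that differ from Bayes by at least $\Delta$ at **every** input, the least long-run predictive KL has order
$$q\min\{\Delta,\Delta^2\}\quad(K\ge3),\qquad qL(L+\Delta)\min\{1,\Delta^2\}\quad(K=2),$$
uniformly in $\Delta>0$. The Bayes loss itself has order $qL^2$. An asymptotically optimal filter can therefore be wrong everywhere by any $o(L^2)$ when $K\ge3$, but only by $o(1)$ when $K=2$. The binary lower bound follows from a converse with no regularity assumption: on the confident part of the logit range, the average truncated gap is at most a constant times the square root of the relative excess loss. The same dichotomy holds for Lipschitz updates at the witness of Wen et al.

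## 1 Introduction

Expressivity results show that a recurrent model cannot implement some update. Turning such a result into a statement about prediction requires knowing what a wrong update costs. Wen et al. [1] showed that it can cost very little. Their radial filter differs from Bayesian mixing by about $0.038L$ at an explicit input, yet its expected KL from the exact posterior vanishes at a horizon of order $L$.

Two questions remain. One is how large and how widespread the gap can be. The other, left open in [1], is when a gap forces loss. Both need a finer scale than convergence to zero, because the Bayes loss also vanishes as switches become rare. We call a filter *efficient* if its long-run log loss is $1+o(1)$ times the Bayes loss.

We prove three results in the model of [1].

- Theorem 3 gives the least KL compatible with a gap $\Delta$ at every input, up to constants, for every $K$ and $\Delta$.
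- Theorem 4 shows that an efficient Lipschitz filter can have a gap of order $L$ at the witness of [1] if and only if $K\ge3$.
- Theorem 5 shows that, for two states, good prediction forces the update map to be close to Bayes on average.

The last result concerns confident beliefs, where the softmax decoder is nearly flat. This flatness makes the gap in [1] cheap in absolute terms. For two states, it does not make the gap cheap relative to the Bayes loss.

## 2 Related Work

**Update gaps and task cost.** The closest work is [1], from which we take the model, the gap and the witness. Its theorems concern one approximate map over a window that rarely contains a switch. We optimize over all maps and evaluate them through arbitrarily many switches. We know of no earlier matching bounds on the cost of an update gap.

**Error propagation.** Boyen and Koller [2], Le Gland and Oudjane [3], and Bishop and Bonilla [4] bound filtering error in terms of the error of each update. Our converse runs in the opposite direction. We use the observation from [2] that exact filtering steps do not increase expected KL. Our forgetting lemma adapts the exterior product method of Atar and Zeitouni [5], which Chigansky [6] applied to slow switching.

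**Rare switching.** Khasminskii and Zeitouni [7] found the asymptotic error probability of the exact filter, which we use below. Kaddouri and Ndaoud [8] recently obtained online clustering rates for two Gaussian states across signal strengths. Adaptive social learning [9] and the adaptive logit filter [10] track such chains with discounted linear updates. These works study optimal risks or particular rules, rather than the constraints that small risk places on an update.

## 3 Problem Setup: Gaussian HMM and Arbitrary Logit Updates

**Definition 1 (Model and filters).** Fix $K\ge2$, distinct real means $\mu_0,\dots,\mu_{K-1}$, and $\sigma>0$. The stationary chain $S_t$ stays put with probability $1-q$ and otherwise moves to a uniformly chosen other state. Given the chain, the observations $X_t\sim\mathcal N(\mu_{S_t},\sigma^2)$ are independent. (This shifts the latent index of [1] by one.)

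Let $P_q$ be the transition matrix, and let $\mathcal C$ be the centering projection onto $\mathcal V=\{z:\sum_iz(i)=0\}$. Put
$$g(x)(i)=\frac{\mu_ix}{\sigma^2}-\frac{\mu_i^2}{2\sigma^2},\qquad \Phi(z)=\mathcal C\log(P_q^\top\operatorname{softmax}z),\qquad L=\log\frac{(K-1)(1-q)}q.$$
An *update* is any Borel map $M:\mathcal V\to\mathcal V$, which may depend on $q$. Its filter is
$$z_0=0,\qquad u_t=M(z_{t-1}),\qquad z_t=u_t+\mathcal Cg(X_t),\qquad r_t=\operatorname{softmax}z_t.$$
For $M=\Phi$ we write $u_t^E,z_t^E,p_t$. Thus $p_t$ is the law of $S_t$ given $X_{1:t}$.

**Definition 2 (Gap and risk).** Let $\|z\|=\max_iz(i)-\min_iz(i)$ and $\mathsf K_t=D_{\rm KL}(p_t\Vert r_t)$. The gap, the risk and the Bayes loss are
$$\mathcal D_M(z)=\|M(z)-\Phi(z)\|,\qquad \mathcal R(M)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\mathsf K_t,\qquad \mathcal H=\lim_{t\to\infty}H(S_t\mid X_{1:t}).$$
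The *price* of a gap $\Delta$ is
$$\mathcal R_K^*(\Delta)=\inf\{\mathcal R(M):\mathcal D_M(z)\ge\Delta\text{ for all }z\}.$$

The long-run log loss of $M$ is $\mathcal H+\mathcal R(M)$. Lemma 7 shows that $\mathcal H\asymp qL^2$, so efficiency means $\mathcal R(M)=o(qL^2)$.

Throughout, $q\le q_0$. The threshold $q_0$ and all constants depend only on $K$, the emission parameters, and any parameters declared fixed. They never depend on $M$ or $\Delta$.

## 4 Main Results and Proof Mechanism

**Theorem 3 (The price of being wrong everywhere).** For all $\Delta>0$,
$$\mathcal R_K^*(\Delta)\asymp\begin{cases}q\min\{\Delta,\Delta^2\},&K\ge3,\\[2pt] qL(L+\Delta)\min\{1,\Delta^2\},&K=2.\end{cases}$$

**Theorem 4 (Regular updates at the witness).** Let $z^\star=L(1/4,-1/4,0,\dots,0)$, the witness of [1].

(a) For $K\ge3$ there is a $6$-Lipschitz update with $\|M(z)\|\le L$ for all $z$ such that
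$$\mathcal D_M(z^\star)=L/20+o(1),\qquad \sup_{t\ge CL}\mathbb E\mathsf K_t\le q^{1.06}.$$

(b) Let $K=2$ and fix $c_0,C_0>0$. If $M$ is $C_0$-Lipschitz, or is nondecreasing in log odds, then $\mathcal D_M(z^\star)\ge c_0L$ implies $\mathcal R(M)\ge c\mathcal H$.

**Mechanism.** The cheapest coordinate to distort is that of the least likely state. Its expected probability has order $q$ for $K\ge3$. For $K=2$ it has order $qL$, because both states take part in every switch.

A second factor of $L$ comes from persistence. The observation noise moves the logits along a single direction. For $K\ge3$, a filter can record its error in a transverse direction and undo it at the next step. On a line, an error either destroys information that is needed for order $L$ further steps, or stores one belief in two places and uses up room.

**Scope.** Table 1 lists the resulting thresholds. Each is necessary and sufficient.

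| Requirement | $K=2$ | $K\ge3$ |
|---|---|---|
| Gap $\Delta$ everywhere, $\mathcal R\to0$ | $\Delta=o(1/(qL))$ | $\Delta=o(1/q)$ |
| Gap $\Delta$ everywhere, efficient | $\Delta=o(1)$ | $\Delta=o(L^2)$ |
| Gap $\Omega(L)$ at $z^\star$, $O(1)$-Lipschitz, efficient | impossible | possible |

*Table 1: How wrong a good predictor can be.*

## 5 Binary Specialization and the Converse

For $K=2$, label the states $\pm1$ and identify logits with the log odds of $+1$. Then $z_t=M(z_{t-1})+Y_t$, where $Y_t\sim\mathcal N(dS_t,2d)$ and $d=(\mu_0-\mu_1)^2/(2\sigma^2)$. Exact mixing is the odd function
$$F(h)=h+\log(1+e^{-h-L})-\log(1+e^{h-L}).$$
Direct calculation gives
$$|F|<L,\qquad 0<F'\le1-2q,\qquad |F(h)-h|\le e^{|h|-L},\qquad 1-F'(h)\le2e^{|h|-L}.\tag{1}$$

**Theorem 5 (Good binary predictors have nearly Bayesian updates).** Fix $\theta\in(0,1/2)$. Every Borel map $M:\mathbb R\to\mathbb R$ satisfies
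$$\mathcal R(M)\ge c\,q\left(\int_{\theta L\le|h|\le(1-\theta)L}\min\{1,|M(h)-F(h)|\}\,dh\right)^2.$$

Equivalently, the average truncated gap on this band is $O(\sqrt{\mathcal R/\mathcal H})$. The average is with respect to Lebesgue measure, although the exact filter spends a vanishing fraction of its time in the band. Lemma 16 attains the bound, up to constants, for every sufficiently small gap.

## 6 Limitations

We fix $K$ and the emissions, and keep the additive score, softmax decoder and posterior loss of [1]. The constants and the exponent $1.06$ are not optimized.

The maps attaining Theorem 3 are discontinuous, and for $K\ge3$ they encode the exact filter in distorted coordinates. Theorem 4 shows that the split between two and three states does not depend on this freedom. We do not determine the price of an everywhere gap within the Lipschitz class.

## 7 Conclusion

With three or more states, the separation of [1] extends to every input, to the long run, and to asymptotically optimal prediction. With two states, asymptotic optimality forces the update to approach Bayes on all but a vanishing fraction of $[-L,L]$. In both cases Theorem 3 gives the order of the cost.

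## Appendix A: Proof Roadmap

Section B.1 collects estimates for the exact filter. Sections B.2 and B.3 treat $K\ge3$. Section B.4 proves the converse. It recalibrates the filter, bounds the information lost in one step, shows that almost every confidence level must be represented, and packs these representations into the line. Section B.5 builds the matching binary filters, and Section B.6 completes the proofs.

We use one external result. For the chain and emissions of Definition 1, Theorem 1 of [7] implies
$$\lim_{t\to\infty}\mathbb E\big[1-\max_ip_t(i)\big]\asymp qL.\tag{2}$$

## Appendix B: Proofs of the Main Results

### B.1 Preliminaries

Let $f_i$ be the emission densities and $e_i$ the coordinate vectors. Put
$$\beta_0=\max_{i\ne j}\int\sqrt{f_if_j}<1,\qquad \beta=\frac{1+\beta_0}2,\qquad \rho(x)=\min\{x,x^2\}.$$

The coordinates of $\operatorname{softmax}\Phi(z)$ lie in $[q/(K-1),1-q]$, so $\|\Phi(z)\|\le L$. A positive matrix preserves coordinatewise inequalities, so $\Phi$ is $1$-Lipschitz. Log loss is also $1$-Lipschitz in the logits, so $\mathsf K_t\le\|z_t-z_t^E\|$.

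**Lemma 6 (Categorical KL).** If $p=\operatorname{softmax}z$ and $r=\operatorname{softmax}(z+x)$, then
$$D_{\rm KL}(p\Vert r)\ge\tfrac1{12}\rho(\|x\|)\min_ip(i).$$
If all $x(i)\le1$, then also $D_{\rm KL}(p\Vert r)\le\sum_ip(i)\rho(|x(i)|)$.

*Proof.* The divergence equals $\log\mathbb E_pe^x-\mathbb E_px\le\mathbb E_p[e^x-1-x]$. Since $e^y-1-y\le\rho(|y|)$ for $y\le1$, the upper bound follows.

For the lower bound, shift $x$ so that $\mathbb E_pe^x=1$. The inequality above becomes an equality. Some coordinate has $|x(i)|\ge\|x\|/2$, and $e^y-1-y\ge\rho(|y|)/3$ for all $y$. ∎

**Lemma 7 (Bayes loss).** $\mathcal H\asymp qL^2$.

*Proof.* Fano's inequality and (2) give the upper bound.

For large $t$, (2) gives $\mathbb E[1-p_t(S_t)]\le CqL$. Hence, for $1\le k\le L$, the event
$$\{S_{t-k}=0,\quad p_{t-k}(1)\le\sqrt q,\quad S_{t-k+1}=\dots=S_t=1\}$$
has probability at least $cq$. One filtering step multiplies $p(1)+q$ by at most $2e^{\|g(X)\|}$. Conditional on the event, the expected loss $-\log p_t(1)$ is therefore at least $L/2-C(k+1)$. These events are disjoint, and summing over $k\le cL$ proves the lower bound. ∎

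**Lemma 8 (Forgetting).** Suppose all softmax coordinates of $u$ and $u'$ are at least $q/K$. Obtain $u^{(n)},u'^{(n)}$ by applying $u\mapsto\Phi(u+g(X))$ along the same $n$ observations of the HMM, started from any latent law. Then
$$\mathbb E\|u^{(n)}-u'^{(n)}\|^{1/2}\le Cq^{-2}\beta^n\|u-u'\|^{1/2}.$$

*Proof.* Let $\alpha,\alpha'$ be the unnormalized forward vectors, with total masses $|\alpha|,|\alpha'|$. Put $\omega_{ij}=\alpha_i\alpha'_j-\alpha_j\alpha'_i$. Initially $|\omega_{ij}|\le\|u-u'\|$.

An observation multiplies $\omega_{ij}$ by $f_if_j$. Mixing multiplies $\sum_{i,j}|\omega_{ij}|^{1/2}$ by at most $(1+\sqrt{Kq})^2$, by subadditivity of the square root. Thus
$$\int\sum_{i,j}|\omega_{ij}|^{1/2}\,dx_{1:n}\le K^2\beta^n\|u-u'\|^{1/2}.$$
The true density of the observations is at most $(K/q)\sqrt{|\alpha||\alpha'|}$. Also,
$$\|u^{(n)}-u'^{(n)}\|\le(K/q)^2\,\frac{\max_{i,j}|\omega_{ij}|}{|\alpha||\alpha'|}.$$
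Combining the three bounds proves the lemma. ∎

**Lemma 9 (The least likely state).** Let $K\ge3$ and $\Pi(p)=\min_{i\ne j}\sqrt{p(i)p(j)}$. Then
$$\mathbb E\min_ip_t(i)\le\mathbb E\Pi(p_t)\le C(q+\beta^t).$$

*Proof.* Mixing raises each probability by at most $q$. For $i\ne j$, Bayes' rule therefore gives
$$\mathbb E\Big[\sqrt{p_{t+1}(i)p_{t+1}(j)}\,\Big|\,X_{1:t}\Big]\le\beta_0\Big(\sqrt{p_t(i)p_t(j)}+\sqrt{qp_t(i)}+\sqrt{qp_t(j)}+q\Big).$$
Summing over pairs shows that $\Sigma_t=\sum_{i\ne j}\sqrt{p_t(i)p_t(j)}$ has mean at most $C(\sqrt q+\beta_0^t)$.

Now take $i,j$ to be the two least likely states. A third state has probability at least $1/K$, so $\sqrt{p_t(i)}+\sqrt{p_t(j)}\le\sqrt K\,\Sigma_t$. Hence
$$\mathbb E\Pi(p_{t+1})\le\beta_0\big(\mathbb E\Pi(p_t)+\sqrt{Kq}\,\mathbb E\Sigma_t+q\big).$$
Iteration proves the claim. ∎

### B.2 The price of a gap when $K\ge3$

**Lower bound.** The error $\delta_t=\|z_t-z_t^E\|=\|u_t-u_t^E\|$ is determined by $X_{1:t-1}$. Moreover,
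$$\mathbb E\big[\min_ip_t(i)\mid X_{1:t-1}\big]\ge\frac q{K-1}\int\min_if_i.$$
Lemma 6 gives $\mathbb E\mathsf K_t\ge cq\,\mathbb E\rho(\delta_t)$. Since $\Phi$ is $1$-Lipschitz, $\mathcal D_M(z_t)\le\delta_t+\delta_{t+1}$. Therefore
$$\mathbb E\mathsf K_t+\mathbb E\mathsf K_{t+1}\ge cq\,\mathbb E\rho(\mathcal D_M(z_t))\ge cq\rho(\Delta).$$

**Construction.** Write $\mathcal Cg(x)=x\mathbf w+\mathbf a$. Since $\dim\mathcal V\ge2$, there are a linear functional $\xi$ and a vector $\mathbf n\in\mathcal V$ with $\xi(\mathbf w)=0$ and $\xi(\mathbf n)=\|\mathbf n\|=1$.

Let $\eta=\frac12\sqrt q\min\{1,\Delta\}$. We store a label $j\in\{0,\dots,K\}$ using the baker's map
$$T_j(s)=\eta\left(\lfloor s/\eta\rfloor+\frac{j+\operatorname{frac}(s/\eta)}{K+1}\right).$$
The map $(j,s)\mapsto T_j(s)$ is a bijection onto $\mathbb R$, and $|T_j(s)-s|\le\eta$.

Put $o_j=-3\Delta\,\mathcal Ce_j$ for $j<K$, and $o_K=0$. Define
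$$\operatorname{Enc}_j(v)=v+o_j+\big[T_j(\xi(v+o_j))-\xi(v+o_j)\big]\mathbf n.$$
Then $(j,v)\mapsto\operatorname{Enc}_j(v)$ is a piecewise affine bijection onto $\mathcal V$, and
$$\operatorname{Enc}_j(v+x\mathbf w)=\operatorname{Enc}_j(v)+x\mathbf w.\tag{3}$$
Let $\operatorname{Dec}$ be the second component of its inverse.

Set $v(0)=0$, and $v(z)=\Phi(\operatorname{Dec}(z-\mathbf a)+\mathbf a)$ for $z\ne0$. Let $k(z)$ be the first index at which $v(z)$ is smallest. Define
$$M(z)=\begin{cases}\operatorname{Enc}_K(v(z)),&\|v(z)-\Phi(z)\|\ge3\Delta/2,\\ \operatorname{Enc}_{k(z)}(v(z)),&\text{otherwise.}\end{cases}$$
In both cases $\mathcal D_M(z)\ge3\Delta/2-\eta\ge\Delta$.

Almost surely $z_t\ne0$ for $t\ge1$, so (3) and induction give $v(z_{t-1})=u_t^E$. Up to a common shift, $z_t-z_t^E$ is thus either $s\mathbf n$ or $s\mathbf n-3\Delta e_k$, where $|s|\le\eta$ and $k=k(z_{t-1})$.

The index $k$ is determined by the past and minimizes the exact prior. Hence $\mathbb Ep_t(k)\le\mathbb E\min_ip_{t-1}(i)+q$. Lemmas 6 and 9 give
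$$\mathbb E\mathsf K_t\le\rho(4\Delta)\,\mathbb Ep_t(k)+\eta^2\le C\rho(\Delta)(q+\beta^t).$$
This proves Theorem 3 for $K\ge3$. ∎

### B.3 A Lipschitz filter with a linear gap

Define
$$b(z)=\big(L/20-5\|z-z^\star\|\big)_+,\qquad M(z)=\Phi(z+b(z)e_1).$$
This map is $6$-Lipschitz, has norm at most $L$, and equals $\Phi$ outside $\mathcal B=\{\|z-z^\star\|<L/100\}$.

All softmax coordinates of $z^\star$ and of $z^\star+Le_1/20$ are at least $e^{-L/2}/K$. Mixing therefore moves both vectors by $o(1)$, and $\mathcal D_M(z^\star)=L/20+o(1)$.

Before mixing, $M$ replaces $r$ by $(r+me_1)/(1+m)$, where $0\le m\le m_*:=e^{-0.45L}$. This raises the KL by at most $m_*$. Mixing does not raise it, by data processing. An observation does not raise its mean, by the chain rule. Hence
$$\mathbb E[\mathsf K_{t+1}\mid X_{1:t}]\le\mathsf K_t+m_*.\tag{4}$$

Choose $n\asymp L$ with $\beta^n\le q^{10}$. Call $t>n$ *quiet* if $z_{t-n},\dots,z_{t-1}\notin\mathcal B$. At a quiet time, the last $n$ updates were exact. Lemma 8 and the bound $\|z_t-z_t^E\|\le2L$ give
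$$\mathbb E\big[\|z_t-z_t^E\|;\ t\text{ quiet}\big]\le q^5.\tag{5}$$
If $\|z_t^E-z^\star\|\le L/100+1$, then $p_t(1)\ge cq^{0.51}$ and every other coordinate is at least $cq^{0.26}$. Thus $\Pi(p_t)\ge cq^{0.385}$. Lemma 9 and (5) imply
$$\Pr(t\text{ quiet},\ z_t\in\mathcal B)\le Cq^{0.615}.\tag{6}$$

Next we show that quiet times recur. Condition on the history to time $t$, and on the chain remaining in its state $s$ for $2n$ more steps. Put $Q_k=\sum_{i\ne s}\sqrt{r_k(i)/r_k(s)}$.

After the update, the odds of $i$ against $s$ are at most $(r_k(i)+2m_*)/((1-q)r_k(s))$. Also $r_k(s)^{-1/2}\le1+Q_k$. The observation multiplies the mean of each square root by at most $\beta_0$. Therefore
$$\mathbb EQ_{k+1}\le\beta\,\mathbb EQ_k+C\sqrt{m_*},\qquad \mathbb EQ_{t+1}\le Ke^{L/2}.$$
It follows that $\mathbb EQ_k\le Cq^{0.225}$ for $t+n\le k<t+2n$.

If $z_k\in\mathcal B$, then $Q_k\ge cq^{0.13}$: use $i=2$ when $s=0$, and $i=0$ otherwise. A switch in this window has probability at most $2nq$. Given any history to time $t$, time $t+2n$ is therefore quiet with probability at least $1-q^{0.09}$.

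Let $N=50n$ and $t>N+n$. The interval $[t-N,t]$ has no quiet time with probability at most $q^{2.25}$. Otherwise its last quiet time $k$ either equals $t$ or satisfies $z_k\in\mathcal B$. By (4)–(6),
$$\begin{aligned}\mathbb E\mathsf K_t&\le2Lq^{2.25}+q^5+\sum_{k=t-N}^{t-1}\mathbb E[\mathsf K_t;\ k\text{ quiet},\ z_k\in\mathcal B]\\&\le q^2+CN^2m_*q^{0.615}\le q^{1.06}.\end{aligned}$$
This proves Theorem 4(a). ∎

### B.4 Proof of the binary converse

Write $\ell(x)=\log(1+e^{-x})$ and $\tau(x)=1/(1+e^x)$. Let $\operatorname{kl}(h,h')$ be the Bernoulli KL between log odds $h$ and $h'$. Lemma 6 gives
$$\operatorname{kl}(h,h')\ge\tfrac1{12}\tau(h)\rho(|h-h'|)\qquad(h\ge0).\tag{7}$$

Put
$$w=\sqrt{\mathcal R(M)/q},\qquad I=[\theta L,(1-\theta)L],\qquad B=[\theta L/2,(1-\theta/2)L].$$
By the symmetry $M(h)\mapsto-M(-h)$, it suffices to prove
$$\int_I\min\{1,|M-F|\}\le Cw.\tag{8}$$
We may assume $w\le L$, since (8) is otherwise trivial.

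**Lemma 10 (Stationary version).** The chain $(S_t,z_t)$ has an invariant law, with a positive continuous density for each state, under which $\mathbb E\ell(S_0z_0)\le\mathcal H+qw^2$.

*Proof.* Given the past, each value of $S_t$ has probability at least $q$. Hence $q\,\mathbb E|u_t|\le\mathbb E\ell(S_tz_t)+C$. The time averages of the laws of $(S_t,u_t)$ are thus tight, and converge weakly along a subsequence.

After Gaussian convolution, the averaged densities of $(S_t,z_t)$ converge pointwise. By Scheffé's lemma they converge in total variation. Every Markov kernel is continuous in total variation, so the limit is invariant. Fatou's lemma gives the loss bound. ∎

For the rest of this section, start the chain from this law. Let $\lambda(z)$ be the true log odds of $S_0$ given $z_0=z$. Define
$$v(z)=F(\lambda(z)),\qquad \phi(z)=\lambda(z)-z,\qquad \psi(z)=v(z)-M(z).$$
The log odds of $S_1$ given $(z_0,Y_1)$ are $\tilde\lambda=v(z_0)+Y_1$. Let $D$ be the length of the part of $B$ that lies between $\tilde\lambda$ and $\lambda(z_1)$. Write
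$$\Pr\nolimits_-(\cdot)=\Pr(\,\cdot\,\cap\{S_1=-1\}),\qquad \nu=\Pr\nolimits_-(z_0\in\cdot).$$

**Lemma 11 (Calibration and persistence).**
$$\int_{\{v\ge0\}}\rho(|\psi|)\,d\nu\le Cqw^2,\qquad J:=\mathbb E\big[\rho(D);\ S_1=-1,\ \tilde\lambda\ge\theta L/2\big]\le\frac{Cqw^2}L.$$

*Proof.* Put $H_k=H(S_k\mid z_0,Y_{1:k})$. Define $G_0(x)=x$ and $G_k(x)=F(G_{k-1}(x))+Y_{k+1}$.

By stationarity, $H_k=H(S_{k+1}\mid z_1,Y_{2:k+1})$. Since $z_1$ is a function of $(z_0,Y_1)$,
$$H_k-H_{k+1}=\mathbb E\operatorname{kl}\big(G_k(\tilde\lambda),G_k(\lambda(z_1))\big)\ge0.$$
The contraction in (1) gives $H_k\to\mathcal H$. Lemma 10 gives $H_0\le\mathcal H+qw^2$. Hence
$$\sum_{k\ge0}(H_k-H_{k+1})\le qw^2.\tag{9}$$

Also $\mathbb E\operatorname{kl}(\tilde\lambda,z_1)=\mathbb E\ell(S_1z_1)-H_1\le qw^2$. Here $\tilde\lambda-z_1=\psi(z_0)$ and $\tau(\tilde\lambda)=\Pr(S_1=-1\mid z_0,Y_1)$. Apply (7) on $\{v(z_0)\ge0,\ Y_1\ge0\}$. Since $Y_1$ is independent of $z_0$ given $S_1$, the first claim follows.

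For the second claim, let $k\le\theta L/(16\,\mathbb E|Y_1|)$. Given any latent path, the event $\mathcal G_k=\{\sum_{i=2}^{k+1}|Y_i|\le\theta L/8\}$ has probability at least $1/2$.

On $\mathcal G_k$, (1) shows that the iterates of every $x\in B$ stay in $[\theta L/4,(1-\theta/4)L]$. Thus $G_k>0$ and $G_k'\ge(1-2e^{-\theta L/4})^k\ge1/2$ on $B$. Since $G_k$ is increasing on $\mathbb R$, the two arguments of $\operatorname{kl}$ differ by at least $D/2$. The first argument is positive whenever $\tilde\lambda\ge\theta L/2$.

Now $\tau(G_k(\tilde\lambda))$ is the conditional probability of $S_{k+1}=-1$ given $(z_0,Y_{1:k+1})$. So (7) gives
$$H_k-H_{k+1}\ge c\,\mathbb E\big[\rho(D);\ S_{k+1}=-1,\ \mathcal G_k,\ \tilde\lambda\ge\theta L/2\big]\ge\tfrac c2(1-q)^kJ.$$
Sum over these $k$ and use (9). ∎

Let $\mathcal J$ be the set of integers $j$ for which $[j,j+1)$ meets $I$. We call its elements *cells*, and put $m_j=\nu(v\in[j,j+1))$.

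**Lemma 12 (Almost every confidence level is used).** There is a constant $\kappa>0$ such that $m_j\ge\kappa q$ for all but $Cw$ cells.

*Proof.* By Lemma 7, $\mathbb E\ell(S_0\lambda(z_0))=H_0\le CqL^2$. Markov's inequality shows that $S_0\lambda(z_0)>(1-\theta/2)L$ with probability $1-o(1)$. By stationarity, uniformly over cells,
$$\begin{aligned}\Pr\nolimits_-\big(v(z_0)\ge j>v(z_1)\big)&\ge\Pr\nolimits_-(v(z_0)\ge j)-\Pr\nolimits_-(v(z_1)\ge j)\\&=q\big[\Pr(S_0=1,v(z_0)\ge j)-\Pr(S_0=-1,v(z_0)\ge j)\big]\\&\ge q/4.\end{aligned}$$

Let $N_j$ be the event that $\tilde\lambda\ge\theta L/2$ and that the segment between $\tilde\lambda$ and $\lambda(z_1)$ meets $[j,j+1]$ in length at least $1/4$. The number of these events that occur is at most $16\rho(D)$, so $\sum_j\Pr_-(N_j)\le16J$.

Consider a crossing $v(z_0)\ge j>v(z_1)$. By (1), $\lambda(z_1)<j+1/12$. If $\tilde\lambda\ge j+1/3$, then $N_j$ occurs.

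For the other crossings, note that $Y\sim\mathcal N(-d,2d)$ satisfies $\Pr(Y<x)\le C\Pr(x\le Y\le x+1/3)$ for all $x\le1/3$. Indeed, the ratio is continuous and tends to zero at $-\infty$. Conditioning on $z_0$ gives
$$\Pr\nolimits_-\big(v(z_0)\ge j,\ \tilde\lambda<j+\tfrac13\big)\le C\Pr\nolimits_-\big(\tilde\lambda\in[j+\tfrac13,j+\tfrac23]\big).$$
On the last event, either $N_j$ occurs or $v(z_1)\in[j,j+1)$. Stationarity also gives
$$\nu\ge(1-q)\Pr\nolimits_-(z_1\in\cdot).\tag{10}$$
Altogether $m_j+\Pr_-(N_j)\ge2\kappa q$ for some constant $\kappa>0$. At most $16J/(\kappa q)\le Cw^2/L\le Cw$ cells can have $m_j<\kappa q$. ∎

We now measure how far $\lambda$ is from a translation near $M(z)$. Put $A=w+1/4$, and define
$$\gamma(z)=\int_{-5}^5\min\{1,|\lambda(M(z)+y)-v(z)-y|\}\,dy,$$
$$\Gamma_1=\gamma+L^{-1/2}\min\{1,|\psi|\},\qquad \Gamma=\Gamma_1+\mathbf 1\{|\psi|>A\}.$$
Let $\Omega=\{z:\operatorname{dist}(v(z),I)\le5\}$. If $z_0\in\Omega$ and $|Y_1|\le5$, then $[\tilde\lambda-1,\tilde\lambda+1]\subset B$, so $D\ge\min\{1,|\tilde\lambda-\lambda(z_1)|\}$. Lemma 11 and the bound $\rho(A)\ge A/4$ yield
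$$\int_\Omega\Gamma_1^2\,d\nu\le Cqw^2/L,\qquad \nu(\Omega\cap\{|\psi|>A\})\le Cqw.$$
By Cauchy–Schwarz, every measure $\nu'$ on $\Omega$ with $\nu'\le C\nu/q$ and total mass at most $L$ satisfies
$$\int\Gamma\,d\nu'\le C'w.\tag{11}$$

For a cell $j$ and an offset $s\in\mathbb R$, define a window and its error by
$$W_j(s)=[j-1-s,\ j+2-s],\qquad \varepsilon_j(s)=\int_{W_j(s)}\min\{1,|\phi(z)-s|\}\,dz.$$
Call $s$ a *chart* for $j$ if $|s|\le A$ and $\varepsilon_j(s)\le1/2$. A chart is a place on the line where the filter represents confidence $j$. A change of variables shows that
$$\varepsilon_j(\psi(z))\le\gamma(z)\qquad\text{whenever }v(z)\in[j-3,j+4].\tag{12}$$
For such $z$, the offset $\psi(z)$ is therefore a chart for $j$ if $\Gamma(z)\le1/2$.

Call $j$ *good* if $m_j\ge\kappa q$ and the $\nu$-average of $\Gamma$ over $\{v\in[j,j+1)\}$ is at most $1/4$. Apply (11) to the sum of the normalized restrictions of $\nu$ to these sets, over all cells with $m_j\ge\kappa q$. The averages then sum to at most $Cw$. By Lemma 12, all but $Cw$ cells are good.

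For each good cell, choose a point of $\{v\in[j,j+1)\}$ where $\Gamma$ is at most its average. By (12), this gives a chart $s_j$. Writing $W_j=W_j(s_j)$ and $\varepsilon_j=\varepsilon_j(s_j)$, we have
$$\sum_{j\text{ good}}\varepsilon_j\le Cw.\tag{13}$$
Call a good cell *simple* if all its charts lie within distance $1$ of $s_j$.

**Lemma 13 (Packing).** The windows $W_j$ of the simple cells cover all of $I$ except a set of measure $Cw$.

*Proof.* Let $s,s'$ be charts for cells $j,k$, with errors $\varepsilon,\varepsilon'$. If $|(j-s)-(k-s')|\le1$, their windows overlap in length at least $2$. Integrating the triangle inequality over the overlap gives $2\min\{1,|s-s'|\}\le\varepsilon+\varepsilon'\le1$. Thus
$$|s-s'|\le(\varepsilon+\varepsilon')/2.\tag{14}$$

Define the *core* of a chart as the interval $(j-s+\varepsilon/2,\ j+1-s-\varepsilon/2)$. Its length is $1-\varepsilon\ge1/2$.

Cores belonging to cells $j<k$ are disjoint. A common point would make (14) apply, and would also force $s'-s>(\varepsilon+\varepsilon')/2$. Two cores of the same cell are disjoint if their offsets differ by more than $1$.

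All cores lie in one interval of length $|\mathcal J|+2A$ that contains $I$. By (13), the chosen cores of the good cells have total length at least $|\mathcal J|-Cw$. Each good cell that is not simple supplies one further disjoint core. There are therefore at most $C(w+1)$ such cells. The cores of the simple cells then cover all but measure $C(w+1)$ of $I$.

This proves the lemma when $w$ exceeds any fixed positive constant. If $w$ is below a small enough constant, fewer than one cell fails to be good, and $A\le1/2$. Every cell is then simple and $W_j\supset[j,j+1]$, so all of $I$ is covered. ∎

*Proof of Theorem 5.* Let $j$ be simple. At least half of the mass $m_j$ has $\Gamma\le1/2$. There $\psi(z)$ is a chart for $j$, so $|\psi(z)-s_j|\le1$ and $M(z)=v(z)-\psi(z)\in W_j$. Adding the Gaussian observation and using (10), we see that $\nu$ has density at least $cq$ on $W_j$.

We claim that every $z\in W_j\cap I$ satisfies
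$$\min\{1,|M(z)-F(z)|\}\le\min\{1,|\phi(z)-s_j|\}+\varepsilon_j+2\Gamma(z)\mathbf 1_\Omega(z).\tag{15}$$
This is trivial if $|\phi(z)-s_j|>1$. Otherwise $\lambda(z)\in[j-2,j+3]$ and $v(z)\in[j-3,j+4]$, so $z\in\Omega$. The claim is again trivial if $\Gamma(z)>1/2$.

In the remaining case, $\psi(z)$ is a chart for the simple cell $j$. By (12) and (14), $|\psi(z)-s_j|\le(\gamma(z)+\varepsilon_j)/2$.

Both $z$ and $\lambda(z)$ lie in $B$. By (1), $F(\lambda(z))-F(z)=(1-\zeta)\phi(z)$ for some $0\le\zeta\le2e^{-\theta L/2}$. Hence
$$M(z)-F(z)=(1-\zeta)(\phi(z)-\psi(z))-\zeta\psi(z).$$
Since $|\psi(z)|\le L+1$, the last term has magnitude at most $L^{-1/2}\min\{1,|\psi(z)|\}$. This proves (15).

Integrate (15) over the covered part of $I$, assigning each point to one window. The first two terms contribute at most $4\sum_j\varepsilon_j\le Cw$. The density bound lets us apply (11) to Lebesgue measure on the covered part of $I\cap\Omega$, so the third term contributes at most $Cw$. Lemma 13 handles the uncovered part. This proves (8). ∎

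### B.5 Matching binary constructions

For small gaps, we use a rapidly alternating error together with a weak push toward the current belief:
$$M(z)=F(z)+2\Delta\chi(z)+b\Delta^2\tanh(F(z)/2),\qquad \chi(z)=(-1)^{\lfloor z/\Delta\rfloor}.\tag{16}$$
The next lemma fixes the constant $b$. Assume $\Delta\le\Delta_0$, where $\Delta_0\le\min\{1/3,1/b\}$ is a small constant. Then $\Delta\le|M-F|\le3\Delta\le1$ everywhere.

**Lemma 14 (The error acts at second order).** One can choose $b$, depending only on $d$, with the following property. If $\Lambda\in C^2(\mathbb R)$ satisfies $|\Lambda''|\le2|\Lambda'|$, if $z\sim\mathcal N(m,2d)$, and if $x=F(z)$, then
$$\mathbb E[\Lambda(M(z))-\Lambda(x)]\le b\Delta^2\,\mathbb E\big[\tanh(x/2)\Lambda'(x)+|\Lambda'(x)|\big].$$

*Proof.* Grönwall's inequality gives $|\Lambda'(x+s)|\le e^{2|s|}|\Lambda'(x)|$. The remainder in the first-order Taylor expansion is thus at most $9e^2\Delta^2|\Lambda'(x)|$.

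The function $\Psi=\Lambda'\circ F$ satisfies $|\Psi'|\le2|\Psi|$, and $\chi$ has a primitive bounded by $\Delta$. Integration by parts gives
$$|\mathbb E\chi(z)\Psi(z)|\le\Delta\,\mathbb E\Big[|\Psi(z)|\Big(2+\frac{|z-m|}{2d}\Big)\Big]\le C_d\Delta\,\mathbb E|\Psi(z)|.$$
The last step uses $e^{-2|z-m|}|\Psi(m)|\le|\Psi(z)|\le e^{2|z-m|}|\Psi(m)|$. Take $b=9e^2+2C_d$. ∎

Let *hybrid $k$* be the filter that produces $u_1,\dots,u_k$ with (16) and uses $F$ afterwards. Hybrid $0$ is exact, and hybrid $\infty$ is the filter of $M$.

**Lemma 15 (Error probabilities of hybrids).** There is a function $U\ge0$ such that, in every hybrid, $a_t=\mathbb EU(S_tu_t)$ and $\bar\tau_t=\mathbb E\tau(S_tu_t)$ satisfy
$$a_{t+1}\le a_t-c\bar\tau_t+CqL,\qquad a_t\le CL\bar\tau_t.$$
In particular, the long-run averages of $\bar\tau_t$ and $a_t$ are $O(qL)$ and $O(qL^2)$, respectively.

*Proof.* Let $V(y)=(1+y)\log(1+y)-y\log y$ and $U(x)=V(e^{-x})$. Direct calculation gives
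$$-1<U'<0,\qquad 0\le U''\le|U'|,\qquad U''+U'=-\tau,\qquad U(x)\le C(1+|x|)\tau(x).$$
Since $|u_t|\le L+1$, the second claim follows. For the first, we follow one step of the filter.

*Observation.* The increment $S_tY_t\sim\mathcal N(d,2d)$ is the time-one value of a diffusion with generator $d(\partial^2+\partial)$. Dynkin's formula and the bounds $e^{-|y|}\le\tau(x+y)/\tau(x)\le e^{|y|}$ give
$$\mathbb EU(S_tz_t)\le a_t-c\bar\tau_t,\qquad \mathbb E\tau(S_tz_t)\le C\bar\tau_t.\tag{17}$$

*Mixing.* We have $e^{-F(x)}\le e^{-x}+e^{-L}$. The function $V$ is increasing and concave with $V(0)=0$, hence subadditive. Thus $U(F(x))\le U(x)+CqL$.

*Perturbation.* Apply Lemma 14 to $\Lambda(x)=U(S_tx)$, conditionally on $(S_t,u_t)$. Since $1-\tanh(y/2)=2\tau(y)$, the increase is at most
$$2b\Delta^2\,\mathbb E\tau(F(S_tz_t))\le C\Delta^2(\bar\tau_t+q).$$

*Switch.* A switch adds at most $qU(-L-1)\le CqL$.

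Summing the four contributions proves the claim when $\Delta_0$ is small enough. ∎

**Lemma 16 (Small gaps).** The map (16) satisfies $\mathcal R(M)\le CqL^2\Delta^2$.

*Proof.* We use Lindeberg's replacement method. Let $G_{k,t}(x)$ be the posterior logit at time $t$ of the exact recursion started from $u_k=x$. Put $\Lambda_{k,t}(x)=\ell(S_tG_{k,t}(x))$. Comparing consecutive hybrids gives
$$\mathbb E\mathsf K_t=\sum_{k=1}^t\mathbb E\big[\Lambda_{k,t}(M(z_{k-1}))-\Lambda_{k,t}(F(z_{k-1}))\big].$$
The term $k=1$ is at most $(1-2q)^{t-1}$ and does not affect the risk.

For $G=G_{k,t}$, the function $e^{G}$ is a Möbius function of $e^x$ with nonnegative coefficients. Hence $G'=P-Q$ and $G''=(P-Q)(1-P-Q)$ for some functions $P,Q$ with values in $[0,1]$. So $|G''|\le G'\le1$. Together with $|\ell''|\le|\ell'|=\tau$, this gives $|\Lambda_{k,t}''|\le2|\Lambda_{k,t}'|$.

For $k\ge2$, the state $z_{k-1}$ is Gaussian with variance $2d$, given the latent path, $u_{k-1}$ and $Y_{k:t}$. Lemma 14 bounds the $k$th term by
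$$2b\Delta^2\,\mathbb E\big[\tau(S_tz_t^{(k-1)})\,G_{k,t}'(F(z_{k-1}))\big],$$
where $z^{(k-1)}$ denotes hybrid $k-1$.

Fix $k$ and sum these expectations over $t\ge k$. Choose $n\asymp L$ with $\beta^n\le q^3$. By (17) and Lemma 15, the first $n$ terms sum to at most $C(a_{k-1}+qL^2)$. Here $a_{k-1}$ has the same value in hybrid $k-1$ as in the filter of $M$.

For the remaining terms, let $u'\to u$ in Lemma 8. Fatou's lemma gives
$$\mathbb EG_{k,t}'\le\mathbb E\sqrt{G_{k,t}'}\le Cq^{-2}\beta^{t-k},$$
so these terms sum to at most $Cq$. Averaging over $k$ and applying Lemma 15 again completes the proof. ∎

**Lemma 17 (Large gaps).** For every $\Delta>0$, $\mathcal R_2^*(\Delta)\le CqL(L+\Delta)$.

*Proof.* Put $\Theta=L+\Delta$ and $\operatorname{sgn}0=1$. Define
$$\hat F(z)=F(z-\Theta\operatorname{sgn}z),\qquad M(z)=\hat F(z)+\Theta\operatorname{sgn}\hat F(z).$$
Then $|M|\ge\Theta$, so $|M-F|\ge\Delta$.

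Let $v_t=\hat F(z_{t-1})$. If $|Y_t|<L$, then $z_t$ and $v_t$ have the same sign, and $v_{t+1}=F(v_t+Y_t)$. By (1),
$$\mathbb E|v_{t+1}-u_{t+1}^E|\le(1-2q)\,\mathbb E|v_t-u_t^E|+2L\Pr(|Y_t|\ge L).$$
The Gaussian tail is at most $e^{-cL^2}$, so $\limsup_t\mathbb E|v_t-u_t^E|\le q$. Finally,
$$\ell(S_tz_t)\le\ell(S_t(v_t+Y_t))+\Theta\mathbf 1\{S_tv_t\le0\}\le\ell(S_t(v_t+Y_t))+2\Theta\,\tau(S_tv_t).$$
Both $\ell$ and $\tau$ are $1$-Lipschitz. Lemma 15, applied to the exact filter, now gives $\mathcal R(M)\le q+C\Theta qL$. ∎

### B.6 Completion of the main theorems

*Proof of Theorem 3 for $K=2$.* Lemmas 16 and 17 give the upper bound for $\Delta\le\Delta_0$ and $\Delta>\Delta_0$, respectively.

Theorem 5 with $\theta=1/4$ gives $\mathcal R_2^*(\Delta)\ge cqL^2\min\{1,\Delta^2\}$. This matches the upper bound for $\Delta\le4L$. If $\Delta>4L$, then $|z_t-z_t^E|\ge\Delta-2L\ge\Delta/2$ for every $t\ge1$. Lemma 6 and (2) then give $\mathcal R(M)\ge cqL\Delta$. ∎

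*Proof of Theorem 4(b).* The witness has log odds $L/2$, and $F$ is $1$-Lipschitz. Under either hypothesis on $M$, we have $|M-F|\ge1$ on an interval with one endpoint at $L/2$ and length
$$\min\Big\{\frac L4,\ \frac{c_0L-1}{1+C_0}\Big\}.$$
Theorem 5 with $\theta=1/4$ gives $\mathcal R(M)\ge cqL^2$, and Lemma 7 finishes the proof. ∎

## References

[1] Q. Wen, S. Liu, Z. Zhou, X. Zeng and N. Su. How wrong can a good predictor be? Diverging updates with vanishing predictive KL. arXiv:2609.11132, 2026.

[2] X. Boyen and D. Koller. Tractable inference for complex stochastic processes. *UAI*, 1998.

[3] F. Le Gland and N. Oudjane. Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Ann. Appl. Probab.* 14, 2004.

[4] A. N. Bishop and E. V. Bonilla. Recurrent neural networks and universal approximation of Bayesian filters. *AISTATS*, 2023.

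[5] R. Atar and O. Zeitouni. Lyapunov exponents for finite state nonlinear filtering. *SIAM J. Control Optim.* 35:36–55, 1997.

[6] P. Chigansky. Stability of the nonlinear filter for slowly switching Markov chains. arXiv:math/0411596.

[7] R. Khasminskii and O. Zeitouni. Asymptotic filtering for finite state Markov chains. *Stochastic Process. Appl.* 63:1–10, 1996.

[8] I. Kaddouri and M. Ndaoud. Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. arXiv:2610.09123, 2026.

[9] V. Bordignon, V. Matta and A. H. Sayed. Adaptive social learning. arXiv:2004.02494, 2020.

[10] Y. Zhao, O. Eberhard, M. Khammassi, A. H. Sayed and M. Muehlebach. Why linear recurrent memory works in partially observable reinforcement learning. arXiv:2605.31261, 2026.
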